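# Reaching Neural Collapse with a Fixed ETF Classifier: How Much Can the Push Gradient Cost in the Layer-peeled Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (NeurIPS 2022) fix the classifier as a simplex equiangular tight frame (ETF) and replace cross entropy (CE) by a dot-regression (DR) loss with no "push" gradient, arguing that it converges faster. We determine how large this advantage can be in their setting, projected gradient descent on the layer-peeled model. Let $K$ be the number of classes and $\beta$ the logit scale, and put $\kappa=\beta/(K-1)$ and $\Lambda=\min\{e^\kappa,\beta\}$. Suppose that $K\ge4$, that $\kappa$ exceeds an absolute constant, and that $\varepsilon\le\beta^{-2}$. We prove that CE, with the best non-increasing learning rate schedule and the worst initialization, takes $\exp(\Lambda^{1+o(1)})\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$, as $\Lambda\to\infty$. The cost is thus doubly exponential in $\kappa$ before it becomes exponential in $\beta$. When $\kappa/\log K\to\infty$, we find the exact leading constant in the exponent. In contrast, DR needs one iteration with a large learning rate, and an increasing schedule makes CE polynomial in $\beta$. For $K\ge3$, we also show that CE converges from every initialization at every constant learning rate if and only if $\beta\le K-1$.

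## 1 Introduction

Late in the training of a classification network on balanced data, the last-layer features and the classifier vectors approach the vertices of a simplex ETF. This is known as neural collapse [2]. Class imbalance can destroy it [3]. Yang et al. [1] restore it in the layer-peeled model by fixing the classifier as an ETF from the start.

They also split the CE gradient into a "pull" toward the correct classifier vector and a "push" away from the others. With a fixed ETF, the pull already points at the optimum, so they propose the DR loss, which only pulls. This loss has since been used in class-incremental and federated learning [4, 5].

The theoretical support for DR is Theorem 2 of [1]. It compares upper bounds for a single step near the optimum, and it does not quantify a gap. It also assumes that all wrong classes have the same probability. In that case the push is parallel to the pull, so the deviation that motivates DR is absent. This leaves a question:

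*How many iterations can the push gradient really cost?*

We answer it for the model and algorithm of [1], without the assumption on the probabilities. Our contributions are:

- We locate the onset of instability. For $K\ge3$, CE converges from every initialization at every constant learning rate exactly when $\kappa\le1$ (Theorem 1).
- As our main result, we determine the worst-initialization complexity of CE under the best non-increasing schedule, for $K\ge4$, large $\kappa$ and $\varepsilon\le\beta^{-2}$ (Theorem 2). The exponent is $\Lambda$ up to logarithmic factors. When $\kappa/\log K\to\infty$, it is $(1+o(1))\lambda_K\beta$ for an explicit $\lambda_K$.
- We examine both restrictions. An increasing schedule removes the exponential cost (Proposition 2). For large $\kappa$, a constant learning rate that succeeds from almost every initialization on the sphere still has a local speed that is exponentially small in $\kappa$ (Proposition 3).

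## 2 Related Work

**Neural Collapse.** Global optimality and benign landscapes have been established for layer-peeled models with regularized or normalized features [3, 6, 7], and gradient flow is studied in [8]. These results do not bound the number of discrete steps from below. To our knowledge, no separation between the iteration complexities of CE and DR was known.

**Large Learning Rates.** On separable data with no norm constraint, large steps accelerate logistic regression [9], including its multiclass version [10]. Wu, Marion and Bartlett [11] extend the acceleration to $\ell_2$ regularization, and give a lower bound for runs whose loss decreases monotonically. Meng et al. [12] construct non-separable datasets on which gradient descent cycles below the local stability threshold. Our lower bound also exploits a gap between local and global stability. It holds on the ETF itself, covers non-monotone runs and all non-increasing schedules, and has a nearly matching upper bound. The idea of raising the step as the loss falls, which we use in Proposition 2, appears in [13].

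**Softmax Recursions.** In suitable coordinates, a CE step is a damped version of the infinite-degree tree recursion of the antiferromagnetic Potts model. Bencs et al. [14] analyzed this recursion up to its critical point using nested convex sets. Wu, Xu and Yang [15] construct a convex potential that decreases in one step at finite degree. Theorem 1 carries this phenomenon over to projected gradient descent. We give a short direct proof, but the convex potential method is not new. Theorem 2 concerns the other side of the critical point. Its path-crossing argument is a simple case of the covering relations used in dynamical systems [16].

## 3 Preliminaries

### 3.1 Layer-peeled Model with a Fixed Classifier

Let $K\ge3$ and $d\ge K-1$. A simplex ETF consists of unit vectors $m_1,\dots,m_K\in\mathbb R^d$ with $\langle m_j,m_k\rangle=-1/(K-1)$ for $j\ne k$. In [1], the classifier vectors are $\sqrt{E_W}\,m_k$, and each feature $h$ is a free variable with $\|h\|^2\le E_H$.

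The problem separates over samples, so we follow one sample with label $K$. Write $h=\sqrt{E_H}\,u$ and $m=m_K$, and define
$$\beta=\sqrt{E_HE_W},\qquad \kappa=\frac{\beta}{K-1},\qquad p_k(u)=\frac{e^{\beta\langle u,m_k\rangle}}{\sum_je^{\beta\langle u,m_j\rangle}}.$$
The two losses are $\mathcal L_{CE}=-\log p_K$ and $\mathcal L_{DR}=\frac\beta2(1-\langle u,m\rangle)^2$. Both are minimized over the unit ball at the neural collapse solution $u=m$.

### 3.2 Projected Gradient Descent

Let $\gamma_t>0$ be the learning rate, let $\rho_t=\gamma_t\sqrt{E_W/E_H}$, and let $\operatorname{Proj}$ be the projection onto the unit ball. The iterations of [1] are
$$\text{CE:}\qquad u_{t+1}=\operatorname{Proj}\Big(u_t+\rho_t\Big[(1-p_K)m-\sum_{k<K}p_km_k\Big]\Big),\tag{1}$$
$$\text{DR:}\qquad u_{t+1}=\operatorname{Proj}\big(u_t+\rho_t(1-\langle u_t,m\rangle)m\big).\tag{2}$$
The sum in (1) is the push term. For CE we use the *normalized learning rate*
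$$\sigma_t=\rho_t\,\frac{K}{K-1}\,\big(1-p_K(m)\big),$$
which is a fixed positive multiple of $\gamma_t$.

**Definition 1.** $T(\varepsilon)$ is the least $T$ for which some schedule $\gamma_0\ge\gamma_1\ge\cdots>0$ makes iteration (1) satisfy $\|u_T-m\|\le\varepsilon$ for every $u_0$ in the unit ball.

The schedule may depend on all model parameters and on $\varepsilon$. Constant rates are included, as are step decay and cosine annealing, the schedules used in [1].

## 4 Main Results

### 4.1 Revisiting the Dot-Regression Loss

**Proposition 1.** *For iteration (2), every $u_0$ in the unit ball and every $t\ge1$:*

*(a) if $\rho_t\equiv1$, the choice analyzed in [1], then $\|u_t-m\|\le t^{-1/2}$;*

*(b) if $\rho_t\equiv\rho\ge1+1/(2\varepsilon^2)$, then $\|u_t-m\|\le\varepsilon$.*

*Proof.* Write $u=am+u_\perp$ with $u_\perp\perp m$. Before projection, the next point is $(1+(\rho-1)(1-a))m+u_\perp$, whose norm is at least $1$. So the next iterate is a unit vector, and its distance to $m$ is at most the tangent of its angle $\theta'$ with $m$.

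If $\rho=1$, then $\tan\theta'=\|u_\perp\|$. This gives $\cot^2\theta_1\ge1$ and $\cot^2\theta_{t+1}=\cot^2\theta_t+1$ for $t\ge1$. If $\rho>1$, then $\|u_\perp\|^2\le2(1-a)$ and the AM–GM inequality give $\tan\theta'\le(2(\rho-1))^{-1/2}$. $\square$

**Remark 1.** Theorem 2 of [1] should be read as a comparison of upper bounds. Fix the learning rate, and let $u\to m$ on the sphere. For DR,
$$\frac{\tan\theta'}{\tan\theta}=\frac{\cos\theta}{\cos\theta+\rho(1-\cos\theta)}\to1.$$
For CE, Appendix A shows that the linearized step has the factors
$$\frac{1-\sigma\kappa}{1+\sigma}\ \text{ within the span of the ETF},\qquad\frac1{1+\sigma}\ \text{ orthogonal to it}.\tag{3}$$
Equal wrong-class probabilities allow only orthogonal deviations. Under that hypothesis, the exact one-step ratio near $m$ is therefore smaller for CE. The advantage of DR that we prove is global: it can safely use large steps.

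### 4.2 A Sharp Stability Threshold for the CE Loss

**Theorem 1.** *Let $K\ge3$, and consider iteration (1).*

*(a) If $\kappa\le1$ and $\sum_t\gamma_t=\infty$, then $u_t\to m$ from every $u_0$ in the unit ball. If $\kappa<1$ and all $\sigma_t\ge1$, then accuracy $\varepsilon\in(0,1)$ holds after $O\big((1-\kappa)^{-1}\log(K/\varepsilon)\big)$ steps.*

*(b) If $\kappa>1$, then every constant rate $\sigma>2/(\kappa-1)$ has an orbit of period two on the unit sphere.*

*Proof.* See Appendix B. $\square$

**Remark 2.** The threshold matters for imbalanced learning. Weighting CE by inverse class size, as in [1], makes the learning rates of the smallest and largest classes differ by the ratio $R$ of their sizes. If $\kappa<1$, a large base rate gives a convergence time independent of $R$. If $\kappa>1$, a globally convergent constant rate must have $\sigma\le2/(\kappa-1)$ for the smallest class. The factors (3) for the largest class are then at least $1-\frac{2(\kappa+1)}{(\kappa-1)R}$.

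### 4.3 The Cost of the Push Gradient

Define
$$\Lambda=\min\{e^\kappa,\beta\},\qquad\lambda_K=\frac K{K-1}-\sqrt{\frac K{2(K-1)}}.$$
The constant $\lambda_K$ decreases from about $0.517$ at $K=4$ to $1-1/\sqrt2\approx0.293$.

**Theorem 2.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $K\ge4$, $d\ge K-1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\beta^{-2}$. Write $T(\varepsilon)=e^D\log(1/\varepsilon)$. Then*
$$\frac{c\,\Lambda}{\log^2\Lambda}\le D\le C\Lambda\log\Lambda,\tag{4}$$
$$\lambda_K\beta-CK\log\beta\le D\le\lambda_K\beta+C\log\beta.\tag{5}$$
*A constant learning rate attains the upper bounds. The lower bounds use only initializations on the unit sphere.*

*Proof.* See Appendix C. $\square$

**Remark 3.** For $\kappa_0\le\kappa\le\log K$, the factor $e^D$ is $\exp(e^{\kappa+O(\log\kappa)})$. It therefore becomes superpolynomial in $K$ at $\beta=(1+o(1))K\log\log K$. For $\kappa/\log K\to\infty$, we get $D=(1+o(1))\lambda_K\beta$. At accuracy $\beta^{-2}$, DR needs at most $\lceil\beta^4\rceil$ steps even at the learning rate of [1]. The cost is due to the push term: if it is deleted from (1), one sufficiently large step reaches any accuracy.

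**Remark 4.** Small steps are slow near $m$, while large steps let two groups of wrong classes take turns as the main competitor. Each push away from one group sends the feature toward the other. The remaining classes stay at an intermediate level, which lets the two groups be as small as a fraction $\Theta(\kappa/\Lambda)$ of the classes. Smaller groups give a larger deviation from $m$, and the gradient grows exponentially in that deviation. This is the source of the two exponentials.

### 4.4 The Roles of the Schedule and the Initialization

Theorem 2 fails if the learning rate is allowed to grow.

**Proposition 2.** *For $K\ge3$ and $\kappa\ge1$, there is a non-decreasing schedule, independent of $u_0$ and $\varepsilon$, for which (1) reaches accuracy $\varepsilon\in(0,1)$ from every $u_0$ in $O(\beta^3+\beta\log(1/\varepsilon))$ steps.*

A weaker obstruction remains if exceptional initializations are ignored.

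**Proposition 3.** *For $K\ge3$ and $\kappa\ge\kappa_0$, there is a nonempty relatively open subset of the unit sphere, bounded away from $m$, that every CE step with $\sigma\ge800\kappa e^{-\kappa/2}$ maps into itself. Hence, if a constant rate converges from almost every point of the sphere, both factors in (3) are at least $1-1600\kappa^2e^{-\kappa/2}$.*

*Proof.* Both propositions are proved in Appendix D. $\square$

## 5 Conclusion

In the layer-peeled model with a fixed ETF, the push gradient cannot destabilize projected gradient descent when $\beta\le K-1$. Far above this threshold, and for $K\ge4$, it forces a worst-case slowdown that no decay schedule avoids. Theorem 2 gives the size of this slowdown, and thus shows how far the convergence advantage of DR can be strengthened in this model.

## References

[1] Y. Yang, S. Chen, X. Li, L. Xie, Z. Lin, D. Tao. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? NeurIPS, 2022.

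[2] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[3] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

[4] Y. Yang et al. Neural collapse inspired feature-classifier alignment for few-shot class-incremental learning. ICLR, 2023.

[5] S. Kim. Global federated learning strategies for building efficient personalized models. arXiv:2608.15107.

[6] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. NeurIPS, 2021.

[7] C. Yaras et al. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. NeurIPS, 2022.

[8] W. Ji et al. An unconstrained layer-peeled perspective on neural collapse. ICLR, 2022.

[9] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT, 2024.

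[10] A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748.

[11] J. Wu, P. Marion, P. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. NeurIPS, 2025.

[12] S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.

[13] M. S. Nacson et al. Convergence of gradient descent on separable data. AISTATS, 2019.

[14] F. Bencs, D. de Boer, P. Buys, G. Regts. Uniqueness of the Gibbs measure for the anti-ferromagnetic Potts model on the infinite $\Delta$-regular tree for large $\Delta$. arXiv:2203.15457.

[15] W. Wu, Y. Xu, K. Yang. The sharp uniqueness threshold for the antiferromagnetic Potts model on regular trees. arXiv:2611.32635.

[16] P. Zgliczyński, M. Gidea. Covering relations for multidimensional dynamical systems. J. Differential Equations, 2004.

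## Appendix A: Coordinates for the CE Iteration

Put $n=K-1$ and $b=\kappa K$, so that $\beta\le b\le3\beta/2$. For $x\in\mathbb R^n$, $\mathbb Ex$ and $\operatorname{Var}x$ denote the mean and variance of its coordinates. Scalar functions and inequalities act coordinatewise. A prime on a state variable denotes its value after one step. We write $a=\langle u,m\rangle$, and $\theta$ for the angle between $u$ and $m$.

For $k\le n$, let $g_k=\frac nK(m-m_k)$, and let $Gx=\frac1n\sum_kx_kg_k$. Then
$$\langle g_k,m\rangle=1,\quad\langle g_j,g_k\rangle=\tfrac nK(1+\delta_{jk}),\quad G\mathbf 1=m,\quad\|g_k\|\le\sqrt2,\quad\|g_k-m\|\le1.$$
Define
$$\Delta(u)=\log\Big(\frac1n\sum_{k\le n}e^{b\langle m-u,g_k\rangle}\Big),\qquad P_k=\frac{np_k}{1-p_K},\qquad S=ne^{-b}.$$
We have $\mathbb EP=1$ and $(1-p_K)/p_K=Se^\Delta$. So (1) becomes
$$u'=\operatorname{Proj}(u+sGP),\qquad s=\sigma e^\Delta\,\frac{1+S}{1+Se^\Delta}.\tag{6}$$
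The function $\Delta$ is convex and $\sqrt2b$-Lipschitz. Jensen's inequality gives $\Delta\ge b(1-a)\ge0$. We record two consequences.

**(F1)** $\sigma\le s\le\sigma e^\Delta$. If $\kappa\ge2$, $\Delta\ge\Delta_0$ and $\Delta_0\le b/2$, then $s\ge\sigma e^{\Delta_0}/2$. Indeed, $s$ increases with $\Delta$, and $Se^{\Delta_0}\le1$.

**(F2)** If $a+s\le0$ or $\|u'\|<1$, then $a'\ge a+s$. If $a+s>0$, then $a'>0$. If $a\ge0$, then $a'\ge s/(1+2s)\ge\min\{\sigma,1\}/3$.

When $a>0$, we can write $u/a=G\pi+v$ uniquely, with $\mathbb E\pi=1$ and $v$ orthogonal to the ETF. The inner products above give $b\langle u,g_k\rangle=\kappa a(n+\pi_k)$ and
$$\tan^2\theta=\|u/a-m\|^2=\frac{\operatorname{Var}\pi}K+\|v\|^2,\qquad|\pi_k-1|\le K\tan\theta,\tag{7}$$
$$P=\frac{e^{-\kappa a\pi}}{\mathbb Ee^{-\kappa a\pi}},\qquad\Delta=b(1-a)+\log\mathbb Ee^{\kappa a(1-\pi)}=b-\beta a+\log\mathbb Ee^{-\kappa a\pi}.\tag{8}$$
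Projection does not change $u/a$. Hence
$$\pi'=(1-\tau)\pi+\tau P,\qquad v'=(1-\tau)v,\qquad\tau=\frac s{a+s}\ge\frac s{1+s}.\tag{9}$$
For unit $u$ with $a>0$, we have $a=(1+\tan^2\theta)^{-1/2}\ge1-\frac12\tan^2\theta$ and $\sin\theta\le\|u-m\|\le\tan\theta$.

**(F3)** If $\pi\ge-1$, then $\langle u,GP\rangle\ge0$, so $\|u\|=1$ implies $\|u'\|=1$.

Let $X$ be the set of unit vectors with $a>0$, $v=0$ and $\pi\ge0$. It is connected, contains the fixed point $m$, and is mapped into itself by every step. On $X$,
$$a^{-2}=\frac{n+\mathbb E\pi^2}K\le\frac{2n}K.\tag{10}$$

**Lemma 1.** *Let $a>0$ and $M=\min\{n,e^{\kappa(1-\min_k\pi_k)}\}$. Then $P\le M$. If $s\kappa M\le1$, then*
$$(1-\tau)(1-s\kappa M)\tan\theta\le\tan\theta'\le\frac{\tan\theta}{1+s}.$$

*Proof.* The Jacobian of $q(x)=e^x/\mathbb Ee^x$ is $\operatorname{diag}(q)-qq^T/n$. It is positive semidefinite, with norm at most $\max_kq_k$. On the segment from $0$ to $\kappa a(1-\pi)$ we have $\mathbb Ee^x\ge1$, and therefore $q\le M$.

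Let $J$ be the average Jacobian on this segment. Then $0\preceq J\preceq MI$ and $P-1=-\kappa aJ(\pi-1)$. Since $\tau a=(1-\tau)s$, Eq. (9) gives
$$\pi'-1=(1-\tau)(I-s\kappa J)(\pi-1).$$
Now apply (7). $\square$

As $u\to m$, we have $s\to\sigma$, and $J$ tends to the identity on mean-zero vectors. This proves (3).

## Appendix B: Proof for Theorem 1

Let $F(z)=1-e^z/\mathbb Ee^z$ and $V(z)=\mathbb E\phi(z)$, where
$$\phi(x)=\begin{cases}e^x-1-x,&x\ge0,\\-x-\log(1-x),&x\le0.\end{cases}$$
The function $V$ is convex, nonnegative and coercive, and it vanishes only at $0$.

**Lemma 2.** *If $\mathbb Ez=0$ and $z\ne0$, then $V(F(z))<V(z)$.*

*Proof.* For $x\ge0$, substitution gives $\phi(1-e^x)=\phi(x)$. For $x<0$, we have $\phi(x)=\phi(\log(1-x))$ and $0<1-e^x<\log(1-x)$, so $\phi(1-e^x)<\phi(x)$.

Also, $(1-x)\phi'(x)\le x$ for all $x<1$. This is an equality for $x\le0$, and it follows from $(1-x)e^x\le1$ for $x>0$.

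Put $\mu=\log\mathbb Ee^z\ge0$ and $f(\nu)=\mathbb E\phi(1-e^{z-\nu})$. For $0\le\nu\le\mu$,
$$f'(\nu)=\mathbb E\big[e^{z-\nu}\phi'(1-e^{z-\nu})\big]\le1-e^{\mu-\nu}\le0.$$
Since $z$ has a negative coordinate, $V(F(z))=f(\mu)\le f(0)<V(z)$. $\square$

**Part (a).** By (F2), $a_t>0$ from some time on. With $z=1-\pi$, Eq. (9) reads $z'=(1-\tau)z+\tau F(\kappa az)$. Convexity and Lemma 2 give
$$V(z')\le V(z)-\tau\big[V(z)-V(F(\kappa az))\big]\le\big(1-\tau(1-\kappa)\big)V(z).\tag{11}$$
We have $\sum_t\tau_t=\infty$, so $v_t\to0$.

Suppose that $V(z_t)$ has a positive limit. Then $z_t$ stays in a compact set of nonzero mean-zero vectors. On this set, $V(z)-V(F(rz))$ is bounded below by a positive constant, uniformly in $r\in[0,1]$. This contradicts (11) and $\sum_t\tau_t=\infty$. Hence $\theta_t\to0$, and eventually $\pi_t\ge0$. By (F2), some later iterate lies on the sphere. By (F3), so do all subsequent ones. Thus $u_t\to m$.

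Now let $\kappa<1$ and $\sigma_t\ge1$. By (F2), for $t\ge2$ we have $\|u_t\|=1$, $a_t\ge1/3$ and $\tau_t\ge1/2$. By (7), $|z|\le3K$. Since $F\le1$, we have $z\le2$ after $O(\log K)$ further steps. On $[-3K,2]$ we have $(1+3K)^{-2}\le\phi''\le e^2$, so $V(z)$ and $\operatorname{Var}\pi$ agree up to a factor $O(K^2)$. The stated bound follows from (7), (9) and (11).

**Part (b).** Consider the points of $X$ with $\pi_1=x\in[0,n]$ and all other coordinates equal. A step induces a smooth map $f:[0,n]\to[0,n]$ with $f(1)=1$. By (3), $f'(1)<-1$.

Hence $f(f(x))>x$ for $x$ slightly above $1$, while $f(f(n))\le n$. So $f\circ f$ has a fixed point in $(1,n]$. This point is not fixed by $f$, because $x>1$ implies $P_1<1$ and thus $f(x)<x$. $\square$

## Appendix C: Proof for Theorem 2

Throughout, $\kappa_0$ is a sufficiently large absolute constant.

### C.1 A General Lower Bound

Fix disjoint sets $A,B\subset\{1,\dots,n\}$, each of size $\alpha n$, where $1/n\le\alpha\le1/3$. Fix $\bar y$ with $1/\kappa<\bar y\le1-2\alpha$.

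Let $\mathcal R\subset X$ consist of the points whose $\pi$ equals $x$ on one of $A,B$, equals $z$ on the other, and equals $y$ on the remaining coordinates, where
$$0\le x\le\frac1\kappa,\qquad\frac1\kappa\le y\le\bar y,\qquad z=\frac{1-y}\alpha+2y-x.$$
The last equation says that $\mathbb E\pi=1$. On $\mathcal R$,
$$\frac{1-\bar y}\alpha\le z\le\frac1\alpha,\qquad z-y\ge\frac12,\qquad a\ge\frac1{\sqrt2}.\tag{12}$$

**Lemma 3.** *Suppose that:*

*(i) $\alpha e^{\kappa a\bar y}\ge6\kappa$ at every point of $\mathcal R$ with $y=\bar y$;*

*(ii) $\Delta\ge\Delta_0$ on $\mathcal R$, where $\Delta_0\le b/2$ and $Q:=\alpha e^{\Delta_0}/(1280\kappa^2)\ge1$.*

*Then $T(\varepsilon)\ge Q\log(1/\varepsilon)$ for $\varepsilon\le\beta^{-2}$.*

*Proof.* Set $\bar\sigma=4\kappa e^{-\Delta_0}/\alpha=1/(320\kappa Q)$.

**Large steps.** Call a path in $\mathcal R$ a *crossing* if it joins $\{y=1/\kappa\}$ to $\{y=\bar y\}$. We claim that, under a step with $\sigma\ge\bar\sigma$, the image of a crossing contains a crossing.

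By (F1), $s\ge2\kappa/\alpha$ on $\mathcal R$, so $1-\tau\le\alpha/(2\kappa)$. A step keeps $\pi$ constant on each of the three groups. Let $P_y$ be the value of $P$ outside $A\cup B$. By (8),
$$1/P_y=1-2\alpha+\alpha e^{\kappa a(y-x)}+\alpha e^{-\kappa a(z-y)}.$$
In particular, $P_y\le3$. By (12), $e^{-\kappa a(z-y)}\le e^{-\kappa/3}$. We obtain three estimates.

- The group that had value $z$ receives a nonnegative value of at most $(1-\tau)/\alpha+3e^{-\kappa/3}\le1/\kappa$.
- If $y=1/\kappa$, then $1/P_y\le1+\alpha(e-2+e^{-\kappa/3})\le1+\alpha$. Hence $y'\ge\tau P_y\ge1-2\alpha\ge\bar y$.
- If $y=\bar y$, then (i) gives $P_y\le e/(6\kappa)$. Hence $y'\le(1-\tau)+P_y\le1/\kappa$.

Along the image path, $y'$ thus runs across the whole interval $[1/\kappa,\bar y]$. Choose a subpath on which it joins the two endpoints and stays between them. By the first estimate, this subpath lies in $\mathcal R$, with the roles of $A$ and $B$ exchanged. This proves the claim.

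**Small steps.** Let $u\in X$ satisfy $\tan\theta\le1/b$. By (7) and (8), $a\ge1/2$, $M\le e$ and $\Delta\le2$. Since (ii) implies $\Delta_0>2$, no such point lies in $\mathcal R$.

If $\sigma\le\bar\sigma$, then $s\le8\bar\sigma$, $\tau\le16\bar\sigma$ and $s\kappa M\le24\kappa\bar\sigma\le1$. Lemma 1 gives
$$\tan\theta\ge\tan\theta'\ge(1-40\kappa\bar\sigma)\tan\theta\ge e^{-1/(4Q)}\tan\theta.\tag{13}$$

**Combining the two.** Take a non-increasing schedule that achieves accuracy $\varepsilon$ at time $T$. Let $t_0$ be the first $t<T$ with $\sigma_t\le\bar\sigma$, or let $t_0=T$ if there is none.

The set $X$ contains a crossing. By the claim, its image after $t_0$ steps meets $\mathcal R$. This image is a connected subset of $X$ that contains $m$, so it contains a point with $\tan\theta=1/b$. All remaining steps are small. Applying (13) to this point gives
$$\varepsilon\ge e^{-T/(4Q)}/(2b).$$
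Finally, $2b\le3\beta\le\varepsilon^{-3/4}$, so $T\ge Q\log(1/\varepsilon)$. $\square$

### C.2 Choosing the Groups

**Case 1: $\kappa\ge200\log\beta$.** Take $\alpha=1/n$ and $\bar y=\sqrt2\log(6\beta)/\kappa$. Since $n\ge3$, we have $1/\kappa<\bar y\le1/3\le1-2\alpha$. Condition (i) follows from $a\ge1/\sqrt2$.

On $\mathcal R$, Eq. (12) gives $\mathbb E\pi^2\ge n(1-\bar y)^2$. By (10), $a^{-2}\ge\frac{2n}K(1-\bar y)$, and so $a\le\sqrt{K/(2n)}+\bar y$. Keeping only the coordinate with value $x$ in the last expression of (8), we get
$$\Delta\ge b-\beta a-1-\log n\ge\lambda_K\beta-4K\log\beta=:\Delta_0.$$
We have $\Delta_0\le\lambda_K\beta\le b/2$ and
$$\log Q\ge\lambda_K\beta-5K\log\beta\ge\beta/4.$$
Lemma 3 gives the lower bounds in both (4) and (5).

**Case 2: $\kappa<200\log\beta$.** Take $\bar y=1-1/\kappa$ and $\alpha=\lceil50n\kappa e^{-\kappa}\rceil/n$. In this case $\kappa\le200\log\Lambda$. Since $1/n=\kappa/\beta$,
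$$\frac\kappa\Lambda\le\alpha\le\frac{51\kappa}\Lambda\le\frac1{2\kappa}.$$
So the parameters are admissible.

At $y=\bar y$ we have $z\le1/(\kappa\alpha)+2\le2/(\kappa\alpha)$, and the other coordinates lie in $[0,1]$. Hence $\operatorname{Var}\pi\le\alpha z^2\le4/(\kappa^2\alpha)$. Since $\alpha K\ge1$, this gives $a\ge1-2/\kappa^2$ and $\kappa a\bar y\ge\kappa-2$. Thus $\alpha e^{\kappa a\bar y}\ge50e^{-2}\kappa\ge6\kappa$, which is (i).

Everywhere on $\mathcal R$ we have $z\ge1/(\kappa\alpha)\ge2$. So $\operatorname{Var}\pi\ge\alpha(z-1)^2\ge1/(4\kappa^2\alpha)$. Apply the inequality $1-(1+r)^{-1/2}\ge r/4$, valid on $[0,1]$, with $r=1/(4\kappa^2\alpha K)$. It gives
$$\Delta\ge b(1-a)\ge\frac1{16\kappa\alpha}=:\Delta_0.$$
Again $\Delta_0\le b/2$, and
$$\log Q\ge\frac\Lambda{816\kappa^2}-\log(1280\kappa\Lambda)\ge\frac{c\Lambda}{\log^2\Lambda}.$$
Lemma 3 gives the lower bound in (4). The lower bound in (5) also holds, because it is negative in this case when $C\ge200$.

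### C.3 The Upper Bound

Use the constant rate $\sigma\le1$ defined by
$$\bar M=\min\{n,e^{\kappa+1}\},\qquad\Delta_1=1+\min\{\lambda_K\beta,\kappa\bar M\},\qquad\sigma=\frac{e^{-\Delta_1}}{\kappa\bar M}.$$
By (9), whenever $a_r>0$ and $t>r$,
$$\frac{u_t}{a_t}=\mu\,\frac{u_r}{a_r}+(1-\mu)G\bar\pi,\qquad0\le\mu\le(1+\sigma)^{-(t-r)},\tag{14}$$
where $\bar\pi$ is a convex combination of the vectors $P$ at times $r,\dots,t-1$.

**Step 1.** By (F2), there is a time $t_1=O(1/\sigma)$ with $a_{t_1}\ge\sigma/3$. Then $\tan\theta_{t_1}\le3/\sigma$.

**Step 2.** Apply (14) with $r=t_1$. From some time $t_2=O(\sigma^{-1}\log(b/\sigma))$ on, we have $\mu\le\sigma/(3b)$. Then $\pi_t\ge-1/\kappa$ and $\tan\theta_t\le2$, by (7) and $\|G\bar\pi-m\|\le1$. Lemma 1 gives $P\le M\le\bar M$ for all $t\ge t_2$. By (F2) and (F3), after $O(1/\sigma)$ further steps the iterates stay on the sphere.

**Step 3.** Apply (14) with $r=t_2$, so that $0\le\bar\pi\le\bar M$. After $O(\sigma^{-1}\log b)$ further steps,
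$$\|u_t/a_t-G\bar\pi\|\le3\mu\le1/(2b).$$
Both vectors have norm at least $1$. Projecting them gives $\|u_t-\bar u\|\le1/(2b)$, where $\bar u=G\bar\pi/\|G\bar\pi\|\in X$.

By (8) and (10),
$$\Delta(\bar u)\le b-\beta\sqrt{K/(2n)}=\lambda_K\beta.$$
Since $\operatorname{Var}\bar\pi\le\bar M-1$, Eq. (8) also gives
$$\Delta(\bar u)\le\tfrac\kappa2\operatorname{Var}\bar\pi+\kappa\le\kappa\bar M.$$
By the Lipschitz bound, $\Delta(u_t)\le\Delta_1$ from this time on.

**Step 4.** Now (F1) gives $s\kappa M\le1$. By Lemma 1, each further step divides $\tan\theta$ by at least $1+\sigma$.

The total number of steps is $O\big(\sigma^{-1}\log(\beta/(\sigma\varepsilon))\big)$. Since $\beta\le1/\varepsilon$,
$$D\le\log(1/\sigma)+\log\big(2+\log(1/\sigma)\big)+O(1).$$
Finally, $\kappa\bar M\le\min\{\beta,e\Lambda\log\Lambda\}$. This gives the upper bounds in (4) and (5). $\square$

## Appendix D: Proofs for Propositions 2 and 3

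**Proposition 2.** We have $\nabla\Delta=-bGP$. The Hessian of $\Delta$ is $b^2$ times a covariance matrix of the $g_k$, so its norm is at most $b^2$. Thus (6) is a projected gradient step on $\Delta$ with step size $s/b$.

If $s\le1/b$, then $u'$ minimizes a quadratic upper model of $\Delta$ over the ball. By convexity, every $y$ in the ball satisfies
$$\Delta(u')\le\Delta(y)+\frac b{2s}\|y-u\|^2.$$
Taking $y=u$ shows that $\Delta$ does not increase. Taking $y=u+\frac s{4b}(m-u)$ shows that it decreases by at least $s/(8b)$ when $\Delta(u)\ge1$.

Set $L_t=\max\{2,\,3b-t/(24b^2)\}$. Choose $\sigma_t$ so that (6) gives $s=1/b$ when $\Delta=L_t$. This schedule is non-decreasing.

We show by induction that $\Delta(u_t)\le L_t$. The Lipschitz bound gives this at $t=0$. If it holds at time $t$, then $e^{\Delta(u_t)-L_t}/b\le s\le1/b$. If $\Delta(u_t)\le L_t-1$, monotonicity completes the step. Otherwise $\Delta(u_t)\ge1$ and $s\ge1/(3b)$, so $\Delta$ decreases by at least $1/(24b^2)$.

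For $t\ge72b^3$ we therefore have $\Delta\le2$, $a\ge1-2/b\ge1/3$ and $e^{-2}/b\le s\le1/b$. Since $s\kappa M\le\kappa n/b\le1$, Lemma 1 shows that each step divides $\tan\theta$ by at least $1+e^{-2}/b$. After $O(b\log K)$ steps, $\pi\ge0$. After $O(b)$ more, the iterates stay on the sphere, by (F2) and (F3). A further $O(b\log(1/\varepsilon))$ steps give accuracy $\varepsilon$. $\square$

**Proposition 3.** Split $\{1,\dots,n\}$ into two parts, each of size at least $n/3$. Let $U$ be the set of unit vectors with $a>0$ and $\|v\|<1/2$ such that $|\pi_k|<1/(4\kappa)$ on one part (the low part) and $1/2<\pi_k<6$ on the other (the high part). This set is nonempty and relatively open.

On $U$ we have $\operatorname{Var}\pi\le n(1+\frac1{4\kappa})^2\le2n$, so $a\ge1/2$. Keeping only the low part in (8) gives $\Delta\ge\kappa/2-2$. Thus $U$ is bounded away from $m$. By (F1), the assumed learning rate gives $1-\tau\le1/s\le1/(48\kappa)$.

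On the low part, the values of $P$ differ by a factor of at most $e^{1/2}$. Their maximum is at least $1$, and their minimum is at most $3$. Hence they lie in $[0.6,5]$. On the high part, $P\le6e^{-\kappa/4}$.

By (9), the old low part receives values in $(1/2,6)$. The old high part receives positive values of at most $1/(8\kappa)+6e^{-\kappa/4}<1/(4\kappa)$. Also $\|v'\|<1/2$, and $\|u'\|=1$ by (F3). So $u'\in U$. The last assertion follows because both factors in (3) are at least $1-\sigma(1+\kappa)$. $\square$

## Appendix E: Limitations

All results concern free features and projected gradient descent without momentum, as in the theory of [1]. They do not cover a shared backbone, and we report no experiments. The constant $\kappa_0$ is large and has not been optimized, so Theorem 2 describes asymptotic growth. The two sides of (4) differ by a factor $O(\log^3\Lambda)$. The hard initialization in Theorem 2 depends on the schedule, and we do not determine the complexity from a random initialization, which may be much smaller.
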